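# SECANT WIDTHS AND SUPERLINEAR CONVERGENCE OF FINITE-RANK STEFFENSEN-TYPE METHODS FOR GENERALIZED EQUATIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inclusion $0\in f(x)+G(x)$ in separable Hilbert spaces when only finitely many values of $f$ can be computed. We assume that $G^{-1}$ is $M$-pseudo-Lipschitz, that $f$ has Hölder continuous divided differences bounded by $\kappa$, and that $M\kappa<1$. A two-step Steffensen-type method using three values of $f$ per iteration is locally R-superlinearly convergent if certain widths of the graph of $G$ tend to zero. When $G^{-1}$ is the projection onto a closed convex set followed by a bounded linear operator, this condition is also necessary: otherwise no method, even a randomized one, is superlinear for all affine $f$ in the class. For variational inequalities on a bounded closed convex set, the condition means that the Kolmogorov widths of the set decay faster than every geometric sequence.

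**AMS Subject Classification:** 47H04, 65K10, 65Y20, 41A46

**Key Words:** Steffensen's method, generalized equation, Aubin continuity, divided difference, Kolmogorov width

## 1. Introduction

Variational inequalities, obstacle problems and optimality systems with control constraints are instances of Robinson's generalized equation [16]

$$0\in f(x)+G(x).\tag{1}$$

Here $f:X\to Y$ is continuous and $G:X\rightrightarrows Y$ has closed graph. Extending a scheme of Amat and Busquier [1], Hilout [10] approximates a solution $x^*$ of (1) in Banach spaces by

$$\begin{cases}0\in f(x_k)+[g_1(x_k),g_2(x_k);f](y_k-x_k)+G(y_k),\\ 0\in f(y_k)+[g_1(x_k),g_2(x_k);f](x_{k+1}-y_k)+G(x_{k+1}),\end{cases}\tag{2}$$

where $g_1,g_2$ are contractions fixing $x^*$. He obtains the order $1+p$ for $p$-Hölder divided differences bounded by $\kappa$. His proof uses that $G^{-1}$ is pseudo-Lipschitz with a modulus $M<1/\kappa$. The estimates were refined in [3].

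Method (2) is derivative-free, but in infinite dimension no finite set of values of $f$ determines an operator close to its derivative. The order of (2) therefore says nothing about the error reached with $n$ values. On the other hand, the condition $M\kappa<1$ allows one to replace the divided difference by zero, which gives linear convergence with one value per step. This raises a question about $G$ alone: *for which $G$ does superlinear convergence survive when the values of $f$ are counted?*

The closest positive results rest on compactness of a linear operator. Krylov methods are superlinear for compact perturbations of the identity [13, 18]. Broyden's method in Hilbert space is superlinear under compactness assumptions on the error of the initial operator [9, 12, 17]. Aragón Artacho, Belyakov, Dontchev and López [2] prove such a result for (1) when this error is Hilbert–Schmidt. Geometric lower bounds are known for unconstrained linear equations [14] and, even with higher derivatives available, for contractions [11]. To our knowledge, no necessary and sufficient condition is known in the presence of constraints.

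In this paper we work in separable Hilbert spaces, under the above hypotheses on $f$ and $G$ and with no compactness assumption on $f'$. We consider the method

$$\begin{cases}0\in f(x_k)+A_k(y_k-x_k)+G(y_k),\\ 0\in f(\tilde x_k)+G(x_{k+1}),\\ A_{k+1}=A_k+R_k^{-1}\big(f(x_k+R_ku_k)-f(x_k)\big)\otimes u_k.\end{cases}\tag{3}$$

Here $R_k$ is the residual, $\tilde x_k$ is the better of $x_k$ and $y_k$, and the $u_k$ are obtained by orthonormalizing the steps $y_k-x_k$. The operator $A_k$ is occasionally reset to zero.

We bound the error of (3) by numbers $\omega_n$, which we call the secant widths of the graph of $G$. When $G^{-1}$ is a Lipschitz function, we bound the error of every method from below, along a subsequence, by the secant widths of any bounded convex subset of the graph. Together these bounds answer the question when $G^{-1}$ is the projection onto a closed convex set followed by a linear operator.

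In particular, variational inequalities of this class on a bounded closed convex set $K$ can be solved superlinearly if and only if the Kolmogorov widths satisfy $d_n(K)^{1/n}\to0$. Thus compactness of $K$ is not sufficient, and finite dimension is not necessary. Method (3) needs no knowledge of the widths.

Section 2 contains the definitions, two lemmas and the full description of (3). In Section 3 we prove the two bounds and the criterion, and we close with examples.

## 2. Preliminaries

Let $X$ and $Y$ be real separable Hilbert spaces, and give $X\times Y$ its Hilbert norm. We write $B_r(x)$ for a closed ball, $P_U$ for the orthogonal projection onto a subspace $U$, $\Pi_K$ for the projection onto a closed convex set $K$, and $w\otimes u$ for the operator $h\mapsto\langle u,h\rangle w$. We put

$$e(A,B)=\sup_{a\in A}\operatorname{dist}(a,B),\qquad d_n(A)=\inf_{\dim U\le n}e(A,U).$$

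The number $d_n(A)$ is the Kolmogorov width of $A$.

**Definition 1.** The map $G^{-1}$ is $M$-pseudo-Lipschitz around $(v^*,x^*)$, where $v^*\in G(x^*)$, if for some $a,b>0$

$$e\big(G^{-1}(v)\cap B_a(x^*),G^{-1}(v')\big)\le M\|v-v'\|\qquad(v,v'\in B_b(v^*)).$$

**Definition 2.** A $(\nu,p)$-Hölder divided difference of $f$ on $V$ is a family of bounded linear operators $[x,y;f]$, $x,y\in V$, such that $[x,y;f](y-x)=f(y)-f(x)$ and

$$\|[x,y;f]-[x',y';f]\|\le\nu(\|x-x'\|^p+\|y-y'\|^p).$$

**Definition 3.** The *$n$-th secant width* $\omega_n(\Gamma)$ of $\Gamma\subset X\times Y$ is the infimum of the $\varepsilon>0$ for which some subspace $U\subset X$ with $\dim U\le n$ satisfies

$$\operatorname{dist}(x-x',U)\le\varepsilon\|z-z'\|+\varepsilon^n\quad\text{for all }z=(x,v),\ z'=(x',v')\in\Gamma.\tag{4}$$

Clearly $\omega_n\le1$. If $\varepsilon\le1$ is admissible for $n$, then $\varepsilon^{n/(n+1)}$ is admissible for $n+1$. Hence the sequence $\omega_n^n$ is nonincreasing.

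**Definition 4.** A *method* evaluates $f$ at points $q_1,q_2,\dots\in X$ and, after $n$ values, proposes an approximation $\hat x_n$. Each point and each approximation is a Borel function of the values already obtained and of a random seed independent of $f$. These functions may depend on $G$ in any way. Convergence to $x^*$ is *superlinear* if $\|\hat x_n-x^*\|^{1/n}\to0$.

This is R-superlinear convergence in the number of values. It holds for every Q-superlinear iteration that uses a bounded number of values per step.

We need two lemmas. The first is a fixed point theorem. The second is a volume estimate of the kind used for greedy algorithms in [6].

**Lemma 5.** (see [7]) *Let $\phi$ map $B_r(x)$ to closed subsets of $X$, and let $0\le\lambda<1$. Suppose that $\operatorname{dist}(x,\phi(x))<r(1-\lambda)$ and*

$$e(\phi(y)\cap B_r(x),\phi(y'))\le\lambda\|y-y'\|\qquad(y,y'\in B_r(x)).$$

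*Then $y\in\phi(y)$ for some $y\in B_r(x)$.*

**Lemma 6.** *Let $\xi_1,\dots,\xi_{2d}\in X$ have norm at most one, and let each be at distance at least $\eta>0$ from the span of its predecessors. Then:*

(a) *the operator $a\mapsto\sum a_j\xi_j$ on $\mathbb R^{2d}$ has at least $d$ singular values not less than $\eta^2/\sqrt2$;*

(b) $\max_j\operatorname{dist}(\xi_j,U)\ge\eta^2/2$ *for every subspace $U$ with $\dim U\le d$.*

*Proof.* The singular values $\sigma_1\ge\dots\ge\sigma_{2d}$ satisfy $\prod\sigma_j\ge\eta^{2d}$ and $\sum\sigma_j^2\le2d$. The arithmetic–geometric mean inequality gives $\sigma_1\cdots\sigma_d\le2^{d/2}$. So the geometric mean of $\sigma_{d+1},\dots,\sigma_{2d}$ is at least $\eta^2/\sqrt2$, which proves (a). By the Schmidt–Eckart–Young theorem,

$$\sum_j\operatorname{dist}(\xi_j,U)^2\ge\sum_{j>d}\sigma_j^2\ge d\eta^4/2,$$

and (b) follows. □

Let $x^*$ solve (1), and put $v^*=-f(x^*)$ and $z^*=(x^*,v^*)$. Our assumptions are the following.

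$(\mathcal H1)$ On an open neighborhood $V$ of $x^*$, the function $f$ has a $(\nu,p)$-Hölder divided difference with $0<p\le1$ and $\|[x,y;f]\|\le\kappa$, where $\kappa>0$.

$(\mathcal H2)$ $G^{-1}$ is $M$-pseudo-Lipschitz around $(v^*,x^*)$.

$(\mathcal H3)$ $M\kappa<1$.

Assumption $(\mathcal H2)$ is the form in which regularity is used in [10, inequality (9)].

Fix $L>M$ and $\kappa'>\kappa$ with $L\kappa'<1$, and put

$$\theta=L\kappa,\qquad\mu=\frac{L}{1-L\kappa'}.$$

The *residual* of $z=(x,v)\in\operatorname{gph}G$ is $\varrho(z)=\|f(x)+v\|$. For $\|A\|\le\kappa'$, an *$A$-step from $z$* is a pair $(y,w)\in\operatorname{gph}G$ with

$$w=-f(x)-A(y-x),\qquad\|y-x\|\le\frac{L\varrho(z)}{1-L\|A\|}.\tag{5}$$

If $G^{-1}$ is an $M$-Lipschitz function on $Y$, the equation in (5) determines $(y,w)$ and the inequality is automatic.

Algorithm (3) starts from $z_0\in\operatorname{gph}G$, $U_0=\{0\}$ and $A_0=0$. Given $z_k=(x_k,v_k)$ with $R_k=\varrho(z_k)>0$, it proceeds as follows.

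1. Take an $A_k$-step $z_k'=(y_k,w_k)$ from $z_k$, and put $s_k=y_k-x_k$.
2. Let $\tilde z_k=(\tilde x_k,\tilde v_k)$ be $z_k'$ if $\varrho(z_k')<R_k$, and $z_k$ otherwise. Take a $0$-step $z_{k+1}$ from $\tilde z_k$.
3. If $k+1\in\{1,2,4,8,\dots\}$, put $U_{k+1}=\{0\}$ and $A_{k+1}=0$. Otherwise put $U_{k+1}=U_k+\mathbb Rs_k$. In that case, keep $A_{k+1}=A_k$ if $s_k\in U_k$; if $s_k\notin U_k$, let $u_k$ be the unit vector along $s_k-P_{U_k}s_k$ and define $A_{k+1}$ by (3).

If $R_k=0$, we stop and put $z_i=z_i'=z_k$ for $i\ge k$.

An iteration requires at most three new values of $f$. The updated operator has finite rank and satisfies the divided difference identity at the Steffensen nodes $x_k$ and $x_k+R_ku_k$. Orthogonalized secant directions go back to Gay and Schnabel [8], and differences along orthonormal directions are used in Newton–Krylov methods [5].

## 3. Convergence Analysis

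We first state the upper bound, the lower bound and the resulting criterion.

**Theorem 7.** *Assume $(\mathcal H1)$–$(\mathcal H3)$. There are $\delta,C>0$ with the following property. For every $z_0\in\operatorname{gph}G\cap B_\delta(z^*)$, algorithm (3) is well defined and, for any choice of the steps, $(x_k)$ converges at least R-linearly to a solution $\bar x$ of (1). If $d\ge2$ and a set $\Gamma$ contains $z_i$ and $z_i'$ for all $i\ge4d$, then*

$$\|x_k-\bar x\|\le\big[C\big(\omega_d(\Gamma)+\theta^{pd}\big)\big]^{d-1}\qquad(k\ge16d).\tag{6}$$

*In particular, the convergence is superlinear if the part of $\operatorname{gph}G$ in some neighborhood of $(\bar x,-f(\bar x))$ has secant widths tending to zero.*

**Theorem 8.** *Let $G^{-1}$ be an $M$-Lipschitz function on $Y$, and let $\kappa>0$ satisfy $M\kappa<1$. Let $\Gamma$ be a nonempty bounded convex subset of $\operatorname{gph}G$, and let $\mathcal N\subset\mathbb N$ be infinite. There are $n_1<n_2<\cdots$ in $\mathcal N$ and a random affine $\kappa$-Lipschitz function $f$ such that every method satisfies, almost surely,*

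$$\|\hat x_{n_j}-x^*\|\ge\big(c\,\omega_{20n_j}(\Gamma)\big)^{23n_j}\quad\text{for all large }j.\tag{7}$$

*Here $x^*$ is the unique solution of (1), and $c>0$ depends only on $\kappa$.*

**Theorem 9.** *Let $G^{-1}=\Lambda\Pi_K$, where $K\subset Y$ is nonempty, closed and convex, $\Lambda:Y\to X$ is bounded and linear, and $\kappa\|\Lambda\|<1$. Let $\mathcal F$ be the class of functions satisfying $(\mathcal H1)$ with $V=X$ and fixed $\kappa,\nu,p$. Put*

$$K_t=K\cap B_t(0),\qquad\Gamma_t=\{(\Lambda u,u):u\in K_t\}.$$

*The following are equivalent:*

(a) *some method converges superlinearly, almost surely, for each $f\in\mathcal F$;*

(b) $\omega_n(\Gamma_t)\to0$ *for every $t$ with $K_t\ne\emptyset$.*

*If (b) holds, algorithm (3), preceded by finitely many $0$-steps, is such a method. If (b) fails, every method almost surely fails to be superlinear for some affine $f\in\mathcal F$.*

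*When $X=Y$ and $\Lambda=I$, condition (b) holds if and only if $d_n(K_t)^{1/n}\to0$ for every such $t$.*

The proofs use three propositions. The first shows that (3) is well defined. The second finds a ball of large dimension in a convex set with large secant width. The third gives a linear problem that is hard to solve on such a ball. Below, $C$ denotes constants depending only on $L,\kappa,\kappa',\nu,p$.

**Proposition 10.** *Under the assumptions of Theorem 7 and for small $\delta$, algorithm (3) is well defined, $R_0\le1$, and*

$$R_{k+1}\le\theta R_k,\qquad\|z_k'-z_k\|+\|z_{k+1}-z_k\|\le CR_k.\tag{8}$$

*If $m$ is a power of two, $m\le k<2m$ and $R_k>0$, then*

$$R_{k+1}\le\kappa\operatorname{dist}(s_k,U_k)+C\sqrt m\,\theta^{pm}R_k.\tag{9}$$

*Proof of Proposition 10.* We first show that $A$-steps with $\|A\|\le\kappa'$ exist from all $z=(x,v)\in\operatorname{gph}G$ in a fixed neighborhood of $z^*$. If $\varrho(z)=0$, then $z$ itself is a step. Otherwise put

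$$\phi(y)=G^{-1}(-f(x)-A(y-x)),\qquad\lambda=L\|A\|,\qquad r=\frac{L\varrho(z)}{1-\lambda}.$$

Since $r\le\mu(1+\kappa)\|z-z^*\|$, assumption $(\mathcal H2)$ applies to all the points involved when $z$ is near $z^*$. It gives

$$\operatorname{dist}(x,\phi(x))\le M\varrho(z)<r(1-\lambda),$$

and it gives the second hypothesis of Lemma 5. A fixed point of $\phi$ in $B_r(x)$ is the required step.

By (5), a step moves $z$ by at most $C\varrho(z)$. A $0$-step has residual $\|f(y)-f(x)\|\le\theta\varrho(z)$. Hence (8) holds as long as $\|A_k\|\le\kappa'$ and the points stay in the above neighborhood and in $V$. Since $R_0\le(1+\kappa)\delta$, summing (8) keeps all these points within $C\delta$ of $z^*$ or $x^*$. So for small $\delta$ it remains only to bound $A_k$, assuming (8) for the earlier indices.

Let $m\le k<2m$ and $J=[x_m,x_m;f]$. The space $U_k$ is spanned by fewer than $m$ orthonormal vectors $u_i$, $m\le i<k$, and $A_k$ vanishes on $U_k^\perp$. The nodes $x_i$ and $x_i+R_iu_i$ are within $CR_m$ of $x_m$. By $(\mathcal H1)$ we have $\|(A_k-J)u_i\|\le CR_m^p$, and therefore

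$$\|A_k-JP_{U_k}\|\le C\sqrt m\,R_m^p\le C\sqrt m\,\theta^{pm}R_0^p.\tag{10}$$

The sequence $\sqrt m\,\theta^{pm}$ is bounded and $\|J\|\le\kappa$. Thus $\|A_k\|\le\kappa'$ if $R_0$ is small, which completes the induction.

Finally, $x_k$ and $y_k$ are within $CR_m$ of $x_m$, so

$$R_{k+1}\le\varrho(z_k')=\|([x_k,y_k;f]-A_k)s_k\|\le\|J(s_k-P_{U_k}s_k)\|+C\sqrt m\,R_m^p\|s_k\|.$$

Since $\|s_k\|\le\mu R_k$, this proves (9). □

**Proposition 11.** *Let $\Gamma\subset X\times Y$ be convex, $m\ge1$ and $0<\varepsilon<\omega_{4m}(\Gamma)$. Put*

$$\gamma=\frac{\varepsilon^2}{3},\qquad r=\frac{\varepsilon^{4m+2}}{12m}.$$

*There are a point $\zeta$ and a subspace $E\subset X\times Y$ with $\dim E\ge m$ such that $\zeta+(E\cap B_r(0))\subset\Gamma$ and $\|\xi\|\ge\gamma\|(\xi,w)\|$ for all $(\xi,w)\in E$.*

*Proof of Proposition 11.* Inequality (4) fails for every subspace of dimension at most $4m$. We can therefore choose successively $z_j^\pm=(x_j^\pm,v_j^\pm)\in\Gamma$, $1\le j\le4m$, such that, with $l_j=\|z_j^+-z_j^-\|$,

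$$\operatorname{dist}\big(x_j^+-x_j^-,\operatorname{span}\{x_i^+-x_i^-:i<j\}\big)>\varepsilon l_j+\varepsilon^{4m}.$$

In particular $l_j>\varepsilon^{4m}$. Define $Ta=\sum a_j(z_j^+-z_j^-)/l_j$ on $\mathbb R^{4m}$, and let $T_1a$ be its component in $X$.

By Lemma 6(a), $\|T_1a\|\ge\varepsilon^2\|a\|/\sqrt2$ on a subspace of dimension $2m$. The squares of the singular values of $T$ sum to $4m$, so $\|Ta\|\le2\|a\|$ on a subspace of dimension $3m$. Let $F$ be the intersection of these subspaces, and put $E=TF$. Then $\dim E\ge m$, and $\|T_1a\|\ge\gamma\|Ta\|$ on $F$.

Let $\zeta$ be the average of the $8m$ points $z_j^\pm$. If $a\in F$ and $\|Ta\|\le r$, then $|a_j|\le\sqrt2\,\varepsilon^{-2}r\le l_j/(8m)$. Hence

$$\zeta+Ta=\sum_j\Big[\Big(\frac1{8m}+\frac{a_j}{l_j}\Big)z_j^++\Big(\frac1{8m}-\frac{a_j}{l_j}\Big)z_j^-\Big]$$

is a convex combination of points of $\Gamma$. □

The next proposition uses rotational invariance against adaptive queries, a standard device for lower bounds; see for instance [4]. What matters for us is that the dimension is only proportional to the number of queries.

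**Proposition 12.** *Let $n\ge5$, $b\in\mathbb R^{4n}$ and $0<\tau\le1/2$. Let $O$ be a Haar distributed orthogonal matrix of order $4n$. Suppose that $\hat\xi$ is obtained, by Borel rules, from $n$ adaptively chosen products $Oq$. Then, with probability at least $1-(3/4)^{n+1}$,*

$$\|\hat\xi-(I-\tau O)^{-1}b\|\ge\tfrac12\|b\|(\tau/4)^{n+1}.$$

*Proof of Proposition 12.* Treat $\hat\xi$ as query number $n+1$. Orthonormalize the queries into $e_1,\dots,e_{n+1}$, supplying a new vector by a fixed Borel rule whenever a query lies in the span of the earlier vectors. Let $Q_k=\operatorname{span}\{e_1,\dots,e_k\}$.

The vector $e_{k+1}$ is a function of $Oe_1,\dots,Oe_k$. Given these products, $O$ restricts to a Haar distributed isometry from $Q_k^\perp$ onto $(OQ_k)^\perp$; this follows by induction from the invariance of Haar measure. Thus $Oe_{k+1}$ is conditionally uniform on the unit sphere of $(OQ_k)^\perp$.

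For $0\le k\le n$ put

$$H_k=(Q_{k+1}+OQ_k+\mathbb Rb)^\perp,\qquad\pi_k=\|P_{H_k}Oe_{k+1}\|.$$

The space $H_k$ is determined by the first $k$ products, lies in $(OQ_k)^\perp$, and has dimension $h\ge2n-2$. The conditional law of $\pi_k^2$ is a beta law, and the conditional mean of $\pi_k^{-2}$ is

$$\frac{4n-k-2}{h-2}\le\frac{4n-2}{2n-4}\le3.$$

Hence $\mathbb E\prod_k\pi_k^{-2}\le3^{n+1}$. By Markov's inequality, $\prod_k\pi_k\ge2^{-(n+1)}$ with the stated probability.

Now put $S_k=(I-\tau O)Q_k$, $\rho_k=\operatorname{dist}(b,S_k)$ and $a=(I-\tau O)e_{k+1}$. Computing in two ways the area spanned by $a$ and $b$ modulo $S_k$, we get

$$\rho_{k+1}\operatorname{dist}(a,S_k)=\rho_k\operatorname{dist}(a,S_k+\mathbb Rb)\ge\rho_k\|P_{H_k}a\|=\rho_k\tau\pi_k.$$

Since $\|a\|\le2$, it follows that $\rho_{n+1}\ge\|b\|(\tau/4)^{n+1}$ on the above event. Finally $\hat\xi\in Q_{n+1}$, so

$$\rho_{n+1}\le\|b-(I-\tau O)\hat\xi\|\le2\|(I-\tau O)^{-1}b-\hat\xi\|.\qquad\square$$

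*Proof of Theorem 7.* By (8) and the closedness of the graph, $(z_k)$ converges to a pair $(\bar x,-f(\bar x))\in\operatorname{gph}G$, and $\|x_k-\bar x\|\le CR_k\le C\theta^k$.

Let $m$ be the power of two with $4d\le m<8d$. Take $\varepsilon>\omega_d(\Gamma)$ and a subspace $U$ satisfying (4) with $n=d$. We claim that

$$R_{2m}\le[C(\varepsilon+\theta^{pd})]^{d-1}.\tag{11}$$

This is clear if $R_{2m}\le\varepsilon^{d-1}$. Otherwise $\varepsilon^d<\varepsilon R_k$ for $m\le k<2m$. The vectors $\xi_k=s_k/(\mu R_k)$ have norm at most one, and (4) and (8) give

$$\operatorname{dist}(\xi_k,U)\le C_1\varepsilon$$

for a constant $C_1$. Moreover $U_k=\operatorname{span}\{\xi_i:m\le i<k\}$.

Fewer than $2d$ of these indices satisfy $\operatorname{dist}(\xi_k,U_k)>\sqrt{2C_1\varepsilon}$, since $2d$ such vectors would contradict Lemma 6(b). As $m\ge4d$, at least $2d$ indices remain. For them, (9) gives

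$$R_{k+1}\le C\big(\sqrt\varepsilon+\sqrt m\,\theta^{pm}\big)R_k.$$

The residual does not increase at the other indices, and $m\theta^{2pm}\le C\theta^{pd}$. Therefore $R_{2m}\le[C(\varepsilon+\theta^{pd})]^d$. Since also $R_{2m}\le1$, this implies (11).

Let $\varepsilon$ decrease to $\omega_d(\Gamma)$. As $2m\le16d$, we obtain (6) after enlarging $C$. Any neighborhood of the limit contains $z_i$ and $z_i'$ for large $i$, so the last assertion follows by taking $d=\lfloor k/16\rfloor$. □

*Proof of Theorem 8.* The solution is unique because $x\mapsto G^{-1}(-f(x))$ is a contraction. If one width of $\Gamma$ vanishes, so do all later ones, and (7) is trivial. Assume that all are positive.

Choose $n_j\in\mathcal N$ with $n_1\ge6$ and $n_j\ge8\sum_{i<j}n_i$. Apply Proposition 11 with $m=5n_j$ and $\varepsilon_j=\omega_{20n_j}(\Gamma)/2$, obtaining $\zeta_j$, $E_j$, $\gamma_j$ and $r_j$.

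Successively replace each $E_j$ by a subspace of dimension $4n_j$ whose projections $X_j\subset X$ and $Y_j\subset Y$ are orthogonal to all the earlier $X_i$ and $Y_i$. This is possible because it imposes at most $8\sum_{i<j}n_i\le n_j$ linear conditions. Then $E_j$ is the graph of a linear map $D_j:X_j\to Y_j$ with

$$\|(\xi,D_j\xi)\|\le\|\xi\|/\gamma_j.$$

Put $(x^\circ,v^\circ)=\sum_{j\ge1}2^{-j}\zeta_j$ and $\tau_j=\gamma_j\min\{\kappa,1/2\}$. Fix $b_j\in X_j$ with $\|b_j\|=2^{-j-1}\gamma_jr_j$. Let $O_j$ be independent Haar distributed orthogonal maps of the spaces $X_j$, and define

$$f(x)=-v^\circ-\sum_jD_j\big(b_j+\tau_jO_jP_{X_j}(x-x^\circ)\big).$$

The $X_j$ are mutually orthogonal, and so are the $Y_j$. Hence the series converges, and the linear part of $f$ has norm at most $\sup_j\tau_j\|D_j\|\le\kappa$.

Let $\xi_j=(I-\tau_jO_j)^{-1}b_j$. Then $\|\xi_j\|\le2\|b_j\|$, so $\|(\xi_j,D_j\xi_j)\|\le2^{-j}r_j$. The point

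$$(x^*,v^*)=\sum_j2^{-j}\big(\zeta_j+2^j(\xi_j,D_j\xi_j)\big)$$

therefore lies in the closure of $\Gamma$, and hence in $\operatorname{gph}G$. Also $P_{X_j}(x^*-x^\circ)=\xi_j$, which gives

$$f(x^*)=-v^\circ-\sum_jD_j\xi_j=-v^*.$$

Thus $x^*$ is the solution.

Fix a method and an index $j$, and write $n=n_j$. Condition on the seed and on all $O_i$ with $i\ne j$. Each value of $f$ can then be computed from one product with $O_j$. Apply Proposition 12 to $\hat\xi=P_{X_j}(\hat x_n-x^\circ)$. Outside an event of probability at most $(3/4)^{n+1}$,

$$\|\hat x_n-x^*\|\ge\|\hat\xi-\xi_j\|\ge2^{-j-2}\gamma_jr_j(\tau_j/4)^{n+1}\ge c_1^n\varepsilon_j^{22n+6}.$$

Here $c_1>0$ depends only on $\kappa$, and we used $j\le n$. Since $22n+6\le23n$, this is the inequality in (7). The exceptional probabilities are summable, so the Borel–Cantelli lemma finishes the proof. □

*Proof of Theorem 9.* Assume (b). Here $(\mathcal H1)$ and $(\mathcal H2)$ hold globally, with $M=\|\Lambda\|$. In Proposition 10, closeness to $z^*$ is then needed only to make $R_0\le1$ and to make (10) small. It thus suffices that $R_0$ be below a threshold depending on $L,\kappa,\kappa',\nu,p$. Finitely many $0$-steps from $(G^{-1}(0),0)$ achieve this.

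The pairs generated afterwards form a bounded set $\Gamma$ of points $(\Lambda\Pi_Kv,v)$. Since $\Pi_K$ is nonexpansive, $\omega_n(\Gamma)\le\omega_n(\Gamma_t)$ for large $t$. Now (6) gives superlinear convergence, and (a) holds.

Suppose that (b) fails for some $t$. The set $\Gamma_t$ is a bounded convex subset of $\operatorname{gph}G$. Since $\omega_i^i$ is nonincreasing, $\omega_{20n}\ge\omega_i^2$ for $20n\le i<20n+20$. So $\omega_{20n}(\Gamma_t)$ is bounded away from zero on an infinite set $\mathcal N$. By Theorem 8, every method almost surely fails to be superlinear for the random function $f$. By Fubini's theorem, it almost surely fails for some fixed realization of $f$, which is an affine member of $\mathcal F$.

Finally, let $\Lambda=I$ and write $\omega_n=\omega_n(\Gamma_t)$. It suffices to prove

$$\omega_n^n\le2d_n(K_t),\qquad\text{and}\qquad d_{n+1}(K_t)\le4(n+1)\omega_n^n\ \text{ if }\omega_n<1/3.\tag{12}$$

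The first inequality follows directly from (4).

For the second, put $Z=K_t-K_t$, so that $d_{n+1}(K_t)\le d_n(Z)$. We may assume $d_n(Z)>0$. Choose $h_0,\dots,h_n\in Z$ spanning a parallelepiped whose volume is at least half the supremum of such volumes. Each $h_j$ is then at distance at least $d_n(Z)/2$ from the span of the others.

Take $\omega_n<\varepsilon<1/3$ and $U$ as in (4). Some combination $h=\sum a_jh_j$ with $\sum|a_j|=1$ is orthogonal to $U$. It belongs to the symmetric convex set $Z$. One of the $|a_j|$ is at least $1/(n+1)$, so

$$\frac{d_n(Z)}{2(n+1)}\le\|h\|=\operatorname{dist}(h,U)\le\sqrt2\,\varepsilon\|h\|+\varepsilon^n.$$

Thus $\|h\|\le2\varepsilon^n$, and (12) follows as $\varepsilon$ decreases to $\omega_n$. □

**Remark 13.** The two bounds also determine the best rate. In Theorem 9, let $K=K_t$ be bounded. Suppose that $\log(1/\omega_n(\Gamma_t))$ has the exact order $\psi(n)$, where $\psi(n)=\log n$ or $\psi(n)=n^a$ with $0<a\le1$. By (6), algorithm (3) eventually has error at most $\exp(-c'n\psi(n))$ after $n$ values, for some $c'>0$. By (7), there is $C'$ such that no method eventually has error at most $\exp(-C'n\psi(n))$ for every $f\in\mathcal F$.

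**Remark 14.** If $M\kappa<1/3$, the second step of (3) may be replaced by an $A_k$-step from $z_k'$. The operator is then frozen for two steps, exactly as in (2). Indeed, every step multiplies the residual by at most $(\kappa+\kappa')\mu$, which is less than one when $L$ and $\kappa'$ are close to $M$ and $\kappa$. Theorem 7 and its proof remain valid with this number in place of $\theta$.

**Remark 15.** For a general $G$, Theorem 7 involves the whole graph near the limit, whereas Theorem 8 involves only its convex subsets. We claim an equivalence only for the maps of Theorem 9. For $K=Y$, condition (b) says that $\Lambda$ is compact, in agreement with the classical linear theory [13, 14, 18].

**Illustrative Examples.** Let $K\subset X$ be nonempty, closed and convex, and consider the variational inequality

$$x\in K,\qquad\langle\varphi(x),y-x\rangle\ge0\quad\text{for all }y\in K.$$

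Suppose that $\varphi:X\to X$ is strongly monotone with modulus $\sigma$, is Lipschitz with constant $\ell>\sigma$, and has a Hölder continuous derivative. This problem is (1) with $f=\sigma\ell^{-2}\varphi-I$ and $G=I+N_K$, where $N_K$ is the normal cone map. We have $G^{-1}=\Pi_K$, and the averages of $f'$ over segments satisfy $(\mathcal H1)$ with $\kappa=(1-\sigma^2/\ell^2)^{1/2}$. So Theorem 9 applies.

Take $K=\{x\in\ell_2:|x_j|\le a_j\text{ for all }j\}$, where $(a_j)$ is positive, decreasing and square summable. Then

$$a_{n+1}\le d_n(K)\le\Big(\sum_{j>n}a_j^2\Big)^{1/2},$$

so a method that is superlinear on all of $\mathcal F$ exists if and only if $a_n^{1/n}\to0$. For $a_j=2^{-j}$ there is none, although $K$ is compact. For $a_j=1/j!$, algorithm (3) has error at most $n^{-c'n}$ after $n$ values, for large $n$, and only the constant $c'$ can be improved.

For a second example, let $\Omega\subset\mathbb R^N$ be a bounded domain with Dirichlet eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and let $X=Y=L^2(\Omega)$. Let $G$ be the subdifferential of $\frac12\int|\nabla x|^2$ restricted to a nonempty closed convex subset of $H_0^1(\Omega)$, as in the obstacle problem. Any two points of $\operatorname{gph}G$ satisfy

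$$\|\nabla(x-x')\|^2\le\langle v-v',x-x'\rangle\le\|z-z'\|^2.$$

Thus $(\mathcal H2)$ holds with $M=1/\lambda_1$. Taking for $U$ the span of the first $n$ eigenfunctions gives

$$\omega_n(\operatorname{gph}G)\le\lambda_{n+1}^{-1/2}=O(n^{-1/N}).$$

Let $f$ satisfy $(\mathcal H1)$ with $\kappa<\lambda_1$. By Theorem 7, algorithm (3) started near $z^*$ has error at most $n^{-c'n}$ after $n$ values, for large $n$. No regularity of the obstacle, strict complementarity or compactness of $f'$ is required.
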